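# The Critical Cap of Adaptive Averaging in Accelerated Descent Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive averaging, introduced by Krichene, Bayen and Bartlett, raises the averaging weight of accelerated mirror descent by a factor of at most $\kappa$ while the objective is decreasing. Each such increase makes the Lyapunov function fall faster at that instant. We ask how much of it helps in the long run, and find a sharp threshold in continuous time.

Near a nondegenerate interior minimizer, the rule that always takes the full increase converges at a uniform exponential rate if and only if $\kappa$ is *below* a critical value $\kappa^\star$. The obstruction is a sliding motion along geodesics of the level ellipsoids. If $\rho$ is the smallest ratio of consecutive Hessian eigenvalues, then $\rho^{\pi/2}\le\kappa^\star\le\rho^2$ in every dimension, and both exponents are optimal. For $\kappa\ge\rho^2>1$ we exhibit trajectories that start from rest and converge polynomially, and we compute their exact exponent. We also show that non-increasing weights, as in the original algorithm, never give exponential convergence, and that a continuous rule gives it for every cap when the eigenvalues are distinct.

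## 1 Introduction

Consider minimizing a convex function $f$ with Lipschitz gradient over a closed convex set $\mathcal X\subset\mathbb R^n$, $n\ge2$. Let $\psi$ be a closed, strongly convex function with domain $\mathcal X$, so that $\nabla\psi^*$ is a Lipschitz map into $\mathcal X$. Building on Su, Boyd and Candès [16], Krichene, Bayen and Bartlett [8, 9] describe acceleration by the dynamics

$$\dot Z=-\beta t\,\nabla f(X),\qquad \dot X=a(t)\,(\nabla\psi^*(Z)-X),\qquad t\ge t_0>0, \tag{1}$$

where $\beta\ge2$. Thus $X$ is a weighted average of the mirrored dual trajectory, and $a(t)$ is the relative weight of the newest point. A solution *starts from rest* if $X(t_0)=\nabla\psi^*(Z(t_0))$, as in [9]. Unless stated otherwise, we allow any initial state.

The heuristic of [9] sets $a=\beta/t$ while $f(X)$ increases, and permits larger values otherwise. Algorithm 1 of that paper caps the weight at $\beta^{\max}/t$. Write

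$$a=\frac{\beta b}{t},\qquad \kappa=\frac{\beta^{\max}}{\beta}>1,\qquad P=\frac{\nabla\psi^*(Z)-X}{t},\qquad \sigma=\langle\nabla f(X),P\rangle .$$

We call the weights *admissible* if $b$ is measurable, takes values in $[1,\kappa]$, and equals $1$ where $\sigma>0$. For such weights, the computations in Theorems 2 and 3 of [9] show that

$$L_r=t^2(f(X)-f^\star)+D_{\psi^*}(Z,z^\star),\qquad E_r=f(X)-f^\star+t^{-2}D_{\psi^*}(Z,\nabla\psi(X))$$

are non-increasing (the second where $\psi$ is smooth). Here $D_{\psi^*}$ is the Bregman divergence and $\nabla\psi^*(z^\star)=x^\star$ is a minimizer. Specifically,

$$\dot L_r=2t(f(X)-f^\star)-\beta t\langle\nabla f(X),X-x^\star\rangle+\beta t^2(b-1)\sigma . \tag{2}$$

The admissible choice that minimizes (2) is the *greedy rule*

$$b=\kappa\ \text{ if }\sigma<0,\qquad b=1\ \text{ if }\sigma>0,\qquad b\in[1,\kappa]\ \text{ if }\sigma=0 . \tag{3}$$

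Identity (2) suggests that a larger cap can only help. This article asks whether that is true, and shows that there is a critical cap at which exponential decay breaks down.

To our knowledge, the only guarantee available for adaptive averaging is that it preserves the underlying rate, here $O(1/t^2)$. Faster rates under strong convexity are left open in [9]. More is known about competing heuristics. Linear convergence has been proved for speed restart [16] and, in [2], for the gradient restart of [12]. Restart-free methods that estimate curvature are analyzed in [3, 10]. These methods reset or discount the accumulated gradients, so they do not show what averaging alone can achieve.

In Section 2 we derive a scaling limit of (1) and rule out exponential convergence for non-increasing weights. The limit is a family of oscillators with one common parametric control, related to switched-stiffness damping [4]. In Section 3 we identify the critical cap and bound it sharply. That section uses the classical link between geodesics on quadrics and spectral theory [7, 11]. The constant in our lower bound is the band-edge ratio of the quarter-wave stack, whose extremal role is studied in [13, 14]. In Section 4 we compute polynomial rates above the threshold. For repeated eigenvalues the obstruction is angular momentum, which appears for parametric oscillators in [6] and for Nesterov's flow in Ryu [15]. For distinct eigenvalues that conservation law fails, and the obstruction is created by the feedback itself. Section 5 removes it with a continuous rule, by an invariance argument in the style of Ball and Slemrod [1].

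## 2 Adaptive averaging with capped weights

Throughout, $x^\star$ is interior to $\mathcal X$, the functions $f$ and $\psi$ are $C^3$ near $x^\star$, and $\nabla^2f(x^\star)\succ0$. For the simplex and the accelerated replicator dynamics, one works in the affine hull. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\nabla^2\psi(x^\star)^{-1}\nabla^2f(x^\star)$, and set

$$\rho=\min_i\lambda_{i+1}/\lambda_i .$$

After an affine change of coordinates and the addition of an affine function to $\psi$, we may assume

$$x^\star=z^\star=0,\qquad f^\star=0,\qquad \nabla^2\psi(0)=I,\qquad \nabla^2f(0)=H=\operatorname{diag}(\lambda_i).$$

Solutions are absolutely continuous and satisfy the equations almost everywhere. Greedy solutions exist for all $t\ge t_0$, since (1) with (3) is an upper semicontinuous, convex-valued inclusion of linear growth [5, §7]. They remain feasible because $X$ is an average of points of $\mathcal X$.

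**Lemma 1.** *For admissible weights, $L_r(t)\to0$ along every solution.*

*Proof.* The convex functions $f$ and $D_{\psi^*}(\cdot,0)$ each have a unique minimizer at $0$, with positive definite Hessian. Since $L_r$ is bounded, so are $Z$ and $Y=tX$. For large $t$ we have $\langle\nabla f(X),X\rangle\ge\frac32f(X)$, and (2) gives $\dot L_r\le-tf(X)$. Hence $\int^\infty|Y|^2\,dt/t<\infty$.

The derivative $\dot Y=X+\beta b(\nabla\psi^*(Z)-X)$ is bounded. So $Y\to0$ uniformly on some sequence of unit intervals going to infinity. On these intervals $\dot Z=O(|Y|)$, and along a subsequence $Z$ tends uniformly to a constant $z$. Integrating $\dot Y$ and using $b\ge1$ gives $\nabla\psi^*(z)=0$, so $z=0$. Thus $L_r\to0$ along these intervals, and monotonicity finishes the proof. ∎

Let a prime denote the derivative in $s=\beta t$. Near the origin, (1) reads

$$X'=bP,\qquad P'=-\nabla^2\psi^*(Z)\nabla f(X)-\frac{1+\beta b}{s}P. \tag{4}$$

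Its scaling limit is

$$X'=bP,\qquad P'=-HX. \tag{5}$$

For (5) we use the notation

$$q=\tfrac12X^THX,\quad K=\tfrac12|P|^2,\quad E=q+K,\quad \sigma=X^THP,\quad A=|HX|^2,\quad B=P^THP .$$

Differentiating gives

$$q'=b\sigma,\qquad K'=-\sigma,\qquad \sigma'=bB-A,\qquad (AB)'=2(bB-A)\,X^TH^2P. \tag{6}$$

Note that $E_r=(1+o(1))E$ as $(X,Z)\to0$.

**Lemma 2.** *Take a sequence of nonzero solutions with admissible weights, and times $s_j\to\infty$ at which their values of $L_r$ tend to $0$. Translate $s_j$ to $0$ and rescale $(X,P)$ so that $E(0)=1$. Then a subsequence converges, locally uniformly on $[0,\infty)$, to a solution of (5) with $b\in[1,\kappa]$. If the original solutions are greedy, so is the limit.*

*Proof.* Since $L_r$ is non-increasing, $(X,Z)\to0$ uniformly after $s_j$. The rescaled solutions therefore satisfy $X'=b_jP$ and $P'=-HX+o(1)(|X|+|P|)$. Apply Gronwall's inequality, the Arzelà–Ascoli theorem, and weak-$*$ compactness of $(b_j)$. On a compact interval where the limiting $\sigma$ has a strict sign, the greedy $b_j$ is eventually the constant prescribed by (3). ∎

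The same argument shows that locally uniform limits of greedy solutions of (5) are greedy solutions. We record three further facts.

**(a) Forward uniqueness.** Filippov's criterion [5, §10, Theorem 2] gives forward uniqueness for two smooth fields separated by a smooth surface, provided that at each point of the surface at least one field points strictly towards it. For (5) with (3), this requires $\kappa B>A$ or $B<A$. One of these holds at every nonzero state.

**(b) Constant weights.** Suppose the $\lambda_i$ are distinct and $b$ is constant on an interval. Then a nonzero solution of (5) cannot have $\sigma\equiv0$ there. Indeed, the terms $\lambda_iX_iP_i$ are sinusoids of distinct frequencies $2\sqrt{b\lambda_i}$.

**(c) Energy and objective.** Along any solution with admissible weights, there is $c>0$ such that $\max_{[t,t+1]}f(X)\ge cE_r(t)$ for large $t$. Otherwise Lemmas 1 and 2 would give a nonzero solution of (5) with $X\equiv0$ on an interval, contradicting $X'=bP$.

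Algorithm 1 of [9] holds its weight fixed, subject to the cap, during a descent, and lowers it otherwise. Its weights are therefore non-increasing. In continuous time this property alone prevents exponential convergence.

**Proposition 1.** *If the weights are admissible and $a(t)$ is non-increasing, every nonzero solution satisfies $E_r(t)\ge t^{-2\beta^{\max}-2-o(1)}$.*

*Proof.* Given $a$, the ODE (1) is Lipschitz, so the solution never reaches the origin. For large $t$, put $D=D_{\psi^*}(Z,\nabla\psi(X))$. As in the proof of Theorem 3 in [9],

$$\dot D=-\frac{\beta t}{a}\frac{d}{dt}f(X)-a\,\langle\nabla\psi^*(Z)-X,\;Z-\nabla\psi(X)\rangle .$$

By Lemma 1, the inner product is $(2+o(1))D$. Since $\beta t/a$ is non-decreasing, $\Gamma=(\beta t/a)f(X)+D$ satisfies $d\Gamma\ge-(2+o(1))\beta^{\max}\Gamma\,dt/t$ in the sense of measures. Integrate, and use $\Gamma\le t^2E_r$. ∎

## 3 Sliding motion and the critical cap

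Under the greedy rule, (6) gives $E'=(\kappa-1)\min(\sigma,0)$. A solution that stays on the switching surface $\sigma=0$ loses no energy. To describe such solutions, define

$$\kappa^\star=\min_{x(\cdot)}\left(\frac{\sup_{\tau\ge0}|Hx(\tau)|}{\inf_{\tau\ge0}|Hx(\tau)|}\right)^{4},$$

where $x(\cdot)$ ranges over unit-speed geodesics of the ellipsoid $x^THx=1$. The minimum is attained because the ratio is lower semicontinuous on the compact set of initial conditions.

**Lemma 3.** *For greedy solutions of (5) on $[0,\infty)$, the following are equivalent:*

1. *some nonzero solution has constant energy;*
2. *some nonzero solution has $\sigma\equiv0$;*
3. *$\kappa\ge\kappa^\star$.*

*Proof.* Statement 2 implies statement 1 by (6). Conversely, constant energy forces $\sigma\ge0$. Since $q$ is bounded, $\sigma$ is integrable. It is also Lipschitz, so it tends to $0$. A limit of time translates then satisfies statement 2.

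Suppose $\sigma\equiv0$. Then $q$ and $K$ are constant and $bB=A$, so both constants are positive. The curve $X$ lies on a level ellipsoid, and its unit tangent $P/|P|$ has derivative parallel to the normal $HX$. It is therefore a reparametrized geodesic. By (6), $J=AB$ is constant (this is Joachimsthal's integral), and

$$b=A/B=|HX|^4/J. \tag{7}$$

Since $1\le b\le\kappa$, we get $\kappa\ge\kappa^\star$.

Conversely, take a geodesic attaining $\kappa^\star$. It satisfies $x_{\tau\tau}=-(x_\tau^THx_\tau/|Hx|^2)Hx$. For $c>0$ set $X=x$, $P=cx_\tau$ and $b=A/B$, and change time by $d\tau/ds=cb$. This solves (5) with $\sigma\equiv0$, so (7) holds. Choose $c$ so that $\inf b=1$. Then $\sup b=\kappa^\star\le\kappa$. ∎

**Theorem 1.** *The inequality $\kappa<\kappa^\star$ holds if and only if there are $\tau,\epsilon>0$ such that every greedy solution of (1) satisfies*

$$E_r(t+\tau)\le\tfrac12E_r(t)\qquad\text{whenever }t\ge1/\epsilon\text{ and }L_r(t)\le\epsilon. \tag{8}$$

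*In that case every greedy solution, from any initial state, satisfies $f(X(t))-f^\star=O(e^{-ct})$, where $c>0$ depends only on $\beta$, $\kappa$ and the eigenvalues.*

*Proof.* Let $\kappa<\kappa^\star$. There is $S$ such that every greedy solution of (5) has $E(S)\le E(0)/4$. Otherwise, compactness would give a solution with $E(0)=1$ and $E\ge1/4$ forever. A limit of its translates would have constant positive energy, contrary to Lemma 3.

If (8) with $\tau=S/\beta$ failed for every $\epsilon$, Lemma 2 would give a solution of (5) with $E(0)=1$ and $E(S)\ge1/2$. So (8) holds. By Lemma 1 it eventually applies to each solution, which gives the rate $c=(\ln2)/\tau$.

Now let $\kappa\ge\kappa^\star$, and let $(\bar X,\bar P)$ be the initial state of a nonzero constant-energy solution of (5). Start (1) at times $t_j\to\infty$ from $(X,P)=t_j^{-2}(\bar X,\bar P)$. Then $L_r(t_j)\to0$. By Lemma 2 and forward uniqueness, $E_r(t_j+\tau)/E_r(t_j)\to1$ for every fixed $\tau$. ∎

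The definition of $\kappa^\star$ involves every geodesic of the ellipsoid. Nevertheless, the closest pair of eigenvalues determines $\ln\kappa^\star$ up to a factor $4/\pi$.

**Theorem 2.** *In every dimension,*

$$\rho^{\pi/2}\ \le\ \cot^4\!\Big(\frac{\pi}{2+2\sqrt\rho}\Big)\ \le\ \kappa^\star\ \le\ \rho^2 .$$

*If $n=2$, then $\kappa^\star=\rho^2$. The exponent $\pi/2$ cannot be replaced by a larger constant valid in all dimensions.*

*Proof.* The section of the ellipsoid by the coordinate plane $(i,i+1)$ is a geodesic, on which $|Hx|^2$ ranges over $[\lambda_i,\lambda_{i+1}]$. This gives the upper bound, and equality for $n=2$. Optimality of $\pi/2$ is proved in Supplement A.

For the lower bound, assume $\rho>1$ and take any $\kappa>\kappa^\star$. Lemma 3 gives a nonzero solution with $\sigma\equiv0$. Discard the coordinates that vanish identically, which cannot decrease $\rho$. There remain $m\ge2$ coordinates, since a single oscillator cannot keep $q$ constant. Each $X_k$ has isolated zeros, so we may assume that all $X_k(0)\ne0$.

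*Step 1: two neighboring coordinates rotate at the same mean speed.* For $\zeta>0$, consider the scalar system

$$x'=bp,\qquad p'=-\zeta x \tag{9}$$

with the same function $b(s)$. For $\zeta\notin\{\lambda_k\}$, define the time-dependent quadratic form

$$F_\zeta(x,p)=\sum_k\frac{\lambda_k^2w_k^2}{\lambda_k-\zeta}-Bx^2,\qquad w_k=P_kx-X_kp .$$

Along (9) we have $w_k'=(\zeta-\lambda_k)X_kx$. Since $B'=-2X^TH^2P$, it follows that $F_\zeta'=2(A-bB)xp=0$.

Put $T(\zeta)=F_\zeta(0,1)=\sum_k\lambda_k^2X_k^2/(\lambda_k-\zeta)$. The determinant of $F_\zeta$ at time $0$ is

$$\Delta(\zeta)=\Big(\sum_k\frac{\lambda_k^2P_k^2}{\lambda_k-\zeta}-B\Big)T(\zeta)-\Big(\sum_k\frac{\lambda_k^2X_kP_k}{\lambda_k-\zeta}\Big)^2 .$$

The double poles cancel, $\zeta\Delta(\zeta)\to AB>0$ as $\zeta\to\infty$, and $\Delta(0)=-\sigma^2=0$. So $\Delta(\zeta)\prod_k(\zeta-\lambda_k)$ is a polynomial of degree $m-1$ with at most $m-2$ positive roots. Hence one of the $m-1$ intervals $I=(\lambda_i,\lambda_{i+1})$ contains no zero of $\Delta$. At time $0$, $T$ increases from $-\infty$ to $+\infty$ on $I$, and $\Delta\le0$ where $T=0$. Therefore $\Delta<0$ on $I$.

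For $\zeta\in I$, the form $F_\zeta$ at time $0$ thus has two distinct null lines. Choose one continuously in $\zeta$. As $\zeta\downarrow\lambda_i$, we have $(\lambda_i-\zeta)F_\zeta\to\lambda_i^2w_i^2$, so the line tends to the span of $(X_i,P_i)$. The other endpoint is similar. Solve (9) from nonzero vectors on these lines, chosen continuously in $\zeta\in\bar I$. Let $\theta(\zeta,s)$ be a continuous polar angle of $(\sqrt\zeta\,x,-p)$.

For $\zeta\in I$, the solution stays null for $F_\zeta$. So at any time $s$, $\cos\theta(\zeta,s)=0$ implies $T(\zeta)=0$. Since $X\ne0$, the function $T$ is strictly increasing on $I$, and this happens for at most one $\zeta\in I$. Consequently

$$|\theta(\lambda_{i+1},s)-\theta(\lambda_i,s)|\le2\pi\qquad\text{for all }s\ge0. \tag{10}$$

*Step 2: equal mean speeds require a large cap.* From (9), $\theta'=\sqrt\zeta\,v_b(\theta)$, where $v_b(\theta)=\cos^2\theta+b\sin^2\theta$. Let $h_-$ and $h_+$ be the pointwise minimum and maximum of $1$ and $\sqrt\kappa/v_\kappa$. Let $\ell$ be the affine function with $\ell(1)=1$ and $\ell(\kappa)=\sqrt\kappa$. Then $h_-v_b\le\ell(b)\le h_+v_b$ for $b\in\{1,\kappa\}$, and hence for all $b\in[1,\kappa]$. It follows that

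$$\frac1{\sqrt{\lambda_i}}\int_{\theta(\lambda_i,0)}^{\theta(\lambda_i,s)}h_-\ \le\ \int_0^s\ell(b)\ \le\ \frac1{\sqrt{\lambda_{i+1}}}\int_{\theta(\lambda_{i+1},0)}^{\theta(\lambda_{i+1},s)}h_+ .$$

The functions $1$ and $\sqrt\kappa/v_\kappa$ cross at $\alpha=\arctan\kappa^{-1/4}$, and the second has primitive $\arctan(\sqrt\kappa\tan\theta)$. So $h_-$ and $h_+$ have integrals $2\alpha$ and $\pi-2\alpha$ over $[0,\pi/2]$. Both are even and $\pi$-periodic. Letting $s\to\infty$ and using (10), we obtain $\sqrt\rho\le(\pi-2\alpha)/(2\alpha)$. Thus $\kappa=\cot^4\alpha\ge\cot^4(y/2)$, where $y=\pi/(1+\sqrt\rho)$. Now let $\kappa\downarrow\kappa^\star$.

Finally, $4\ln\cot(y/2)-\pi\ln((\pi-y)/y)$ vanishes at $y=\pi/2$, and is non-increasing because $\sin y\le4y(\pi-y)/\pi^2$. It is therefore non-negative on $(0,\pi/2]$, which is the first inequality. ∎

Since $\rho^{n-1}\le\lambda_n/\lambda_1$, any fixed cap is too large in high enough dimension.

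**Corollary 1.** *If $n\ge1+2\ln(\lambda_n/\lambda_1)/\ln\kappa$, then $\kappa\ge\rho^2$, and (8) fails.*

For $\kappa=2$, this covers every problem with $\lambda_n/\lambda_1\le10^6$ in dimension at least $41$.

## 4 Convergence rates above the threshold

For $\kappa\ge\kappa^\star$, the proof of Theorem 1 produces arbitrarily long plateaus. When $\kappa\ge\rho^2$, a single solution can stay slow forever. This needs a separate argument, because the friction in (4) gradually pushes every solution out of exact sliding.

Take $n=2$, $\psi=\frac12|x|^2$ and $f=q$, with $1<\rho^2\le\kappa$. Then (4) becomes

$$X'=bP,\qquad P'=-HX-\mu P,\qquad \mu=(1+\beta b)/s. \tag{11}$$

This system is homogeneous, so Lemma 2 applies without the hypothesis on $L_r$. Define

$$u=\frac Kq,\qquad d=\frac\rho\kappa-u,\qquad \nu=-\frac\sigma q,\qquad \gamma=\frac{2(\rho+\beta^{\max})}{1+\rho}.$$

**Lemma 4.** *There are $\delta_0,s_\star>0$ with the following property. If a greedy solution of (11) has $\sigma=0$ and $0<d<\delta_0$ at a time $s_0\ge s_\star$, then $\sigma\le0$ thereafter, $d\to0$, and $q=s^{-\gamma+o(1)}$.*

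*Proof.* In two dimensions,

$$AB=4\lambda_1\lambda_2qK+(\lambda_2-\lambda_1)\,\sigma\,(\lambda_2X_2P_2-\lambda_1X_1P_1),\qquad 2\lambda_1q\le A\le2\lambda_2q. \tag{12}$$

Work on the maximal interval after $s_0$ on which $d>0$. There $u<\rho/\kappa\le1/\rho$. At a zero of $\sigma$, (12) gives $B/A\le\rho u<1$. Since $\sigma'=B-A-\mu\sigma$ where $\sigma>0$, the function $\sigma$ cannot become positive. Thus $\nu\ge0$, and $\nu$ is bounded because $u$ is.

We have $d'=2\mu u-(1+\kappa u)\nu$, and $\nu'=(A-\kappa B)/q-\mu\nu+\kappa\nu^2$ where $\nu>0$. By (12), $A^2-\kappa AB\le(4\kappa\lambda_1\lambda_2d+O(\nu))q^2$. So for a constant $C$ depending only on $\lambda_1,\lambda_2,\beta,\kappa$,

$$-C\nu\le d'\le C/s-\nu,\qquad\text{and}\qquad \nu'\le C(d+\nu)\ \text{ where }\nu>0. \tag{13}$$

Set $h=1/(4C)$. By Lemma 2 and fact (b), there is $\delta>0$ such that, at large times, $0<\nu\le\delta$ cannot hold throughout an interval of length $h$. Take $\delta_0=\delta/2$.

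*Step 1: $d$ stays small.* For each $\epsilon>0$ there are $\tau,c>0$ such that $\int\nu\ge c$ over any sufficiently late interval of length $\tau$ on which $d\ge\epsilon/2$. These constants do not depend on the solution. Otherwise, Lemma 2 would give a nonzero solution of (5) with $\sigma\equiv0$ and $u<\rho/\kappa$. That solution runs around an ellipse. At the end of the short axis, (12) gives $b=A/B=\rho/u>\kappa$, a contradiction.

By (13), if $d\ge\epsilon/2$ on a sufficiently late interval $[s_1,s_2]$, then

$$d(s_2)\le d(s_1)-\frac c2\Big\lfloor\frac{s_2-s_1}{\tau}\Big\rfloor+\frac\epsilon4. \tag{14}$$

With $\epsilon=\delta$ and $s_\star$ large, this shows that $d<\delta$ as long as $d>0$.

*Step 2: $d$ stays positive.* Let $\bar d(s)$ be the maximum of $d$ on $[\max(s_0,s-h),s]$. Consider a maximal interval on which $\nu>0$. During its first $h$ units of time, (13) and Gronwall's inequality give $\nu\le(e^{Ch}-1)\bar d\le\bar d/2<\delta$. The interval is therefore shorter than $h$, and $\nu\le\bar d/2$ holds at all times.

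Suppose that $d>\bar d/2$ first fails at $s_2$. Then $d>0$ on $[s_0,s_2]$. Choose $s_1\in[s_2-h,s_2)$ with $d(s_1)=\bar d(s_2)$. On $[s_1,s_2]$ we have $\bar d\le\max(\bar d(s_1),\bar d(s_2))\le2\bar d(s_2)$, and so $\nu\le\bar d(s_2)$. By (13),

$$d(s_2)\ge(1-Ch)\,\bar d(s_2)=\tfrac34\bar d(s_2),$$

a contradiction. Thus $d>0$ forever. Applying (14) for every $\epsilon$ gives $d\to0$.

*Step 3: the exponent.* Since $\sigma\le0$, the function $G=q+\kappa K$ satisfies $G'=-2\kappa\mu K$. The function $V=\langle X,P\rangle/G$ is bounded, and $V'=2(bK-q)/G+O(1/s)$. Eliminating $b$ gives

$$(\ln G)'=-\frac{2\kappa}{s}\,\frac{u+\beta}{1+\kappa u}-\frac{\kappa\beta}{s}V'+O(s^{-2}).$$

The integral of $V'/s$ converges, by integration by parts. Since $u\to\rho/\kappa$, the first term is $-(\gamma+o(1))/s$. Finally, $q/G\to1/(1+\rho)$. ∎

Call a state *trapping* if $\sigma=0$, $0<d<\delta_0$ and $A<\kappa B$. Such states exist: at the end of the long axis $A/B=1/(\rho u)$, which is close to $\kappa/\rho^2$ when $d$ is small. Near a trapping state $B<A<\kappa B$, so $\sigma$ is driven to zero from both sides at a speed bounded below. Hence each trapping state has a neighborhood $U$ such that Lemma 4 applies to every solution that visits $U$ sufficiently late.

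**Example 1.** Let $f(x)=\frac12(x_1^2+4x_2^2)$ and $\psi=\frac12|x|^2$, so that $\kappa^\star=16$. For $\kappa<16$, every greedy solution converges exponentially.

Let $\kappa\ge16$, and start (5) from rest at $(4\sqrt y,1)$, with $0<y<1$. During the first descent, $X=(4\sqrt y\cos\phi,\cos2\phi)$ with $\phi=\sqrt\kappa\,s$, and $q+\kappa K$ is constant. The descent ends at $\cos2\phi=-y$, in a nondegenerate minimum of $q$. There $A<\kappa B$ and

$$\kappa u=\frac{(1+y)^2}{y(2-y)} .$$

This expression decreases through $4=\rho$ at $y=1/5$, so the state is trapping for $y$ slightly above $1/5$. By Lemma 2 and forward uniqueness, for large $t_0$ the solution of (1) from rest satisfies

$$f(X(t))=t^{-2(4+\beta^{\max})/5+o(1)}$$

for an open set of starting points. With $\beta=3$, raising $\beta^{\max}$ from $47$ to $48$ turns exponential convergence into the rate $t^{-20.8+o(1)}$.

The same behavior occurs from rest for every spectrum.

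**Theorem 3.** *Let $n\ge2$, $\psi=\frac12|x|^2$ and $\kappa\ge\rho^2$. There are a smooth strongly convex $f$ with Lipschitz gradient, equal to $\frac12x^THx$ near $0$, and a point $x_0$, with the following property. For all large $t_0$, greedy solutions from rest at $x_0$ satisfy*

$$f(X(t))=t^{-\gamma+o(1)}\ \text{ if }\rho>1,\qquad \limsup_{t\to\infty}t^{\gamma}f(X(t))>0\ \text{ if }\rho=1 .$$

*Proof.* We may take $f$ to be a function of two coordinates whose eigenvalues have ratio $\rho$, plus the remaining terms $\frac12\lambda_kx_k^2$. The plane of those two coordinates is invariant, so we may assume $n=2$.

If $\rho>1$, let $U$ be a bounded neighborhood of a trapping state as above. If $\rho=1$, let $U$ be a bounded open set on which $M=X_1P_2-X_2P_1\ne0$. In that case (11) gives $M'=-\mu M$, so for any $b\in[1,\kappa]$,

$$E\ge c|M|\ge c's^{-(1+\beta^{\max})}=c's^{-\gamma}. \tag{15}$$

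Lemma 5 in Supplement B gives $f$ and $x_0$ such that the solution visits $U$ and afterwards stays where $f=q$. Apply Lemma 4 if $\rho>1$, and (15) with fact (c) if $\rho=1$. ∎

For $\rho>1$ we have $\gamma<1+\beta^{\max}$. On a quadratic, the fixed weight $a=\beta^{\max}/t$ leads to Bessel's equation and gives $f=O(t^{-(1+\beta^{\max})})$. A trapped solution is therefore slower than one that uses the largest weight throughout and does not adapt.

## 5 A continuous averaging rule

Sliding is possible because (3) jumps at $\sigma=0$. Consider instead the admissible rule

$$b=1+(\kappa-1)\,\frac{\max(-\sigma,0)}{\|\nabla f(X)\|_*\,\|P\|}, \tag{16}$$

for any fixed pair of dual norms, with any $b\in[1,\kappa]$ allowed when the denominator vanishes. Solutions exist as before.

**Theorem 4.** *If $\rho>1$, then for every $\kappa>1$ all solutions of (1) with (16) converge exponentially. If $\rho=1$, $f=\frac12x^THx$ and $\psi=\frac12|x|^2$, then for almost every initial state no admissible weights give exponential convergence.*

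*Proof.* The limits in Lemma 2 obey (16), with $HX$ in place of $\nabla f(X)$, wherever $X$ and $P$ are nonzero. This class of solutions is closed under locally uniform limits. In it, $E'=(b-1)\sigma\le0$, with strict inequality where $\sigma<0$.

As in Lemma 3, a nonzero solution of constant energy yields one with $\sigma\equiv0$ and $X,P\neq0$. Then (16) forces $b\equiv1$, contradicting fact (b). The first half of the proof of Theorem 1 now applies unchanged.

The second statement follows from (15) and fact (c), applied to two coordinates with equal eigenvalues. ∎

## 6 Conclusion

Making the Lyapunov function fall as fast as possible at each instant can destroy exponential convergence. The greedy rule has a critical cap, set by the geodesics of the level ellipsoids and lying between the optimal powers $\rho^{\pi/2}$ and $\rho^2$. Non-increasing weights never give exponential convergence. A continuous rule gives it whenever the eigenvalues are distinct, and no capped rule can dispense with that condition.

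These results concern continuous time and nondegenerate interior minimizers. The discrete algorithm of [9] has an extra gradient step with its own damping, and we make no claim about its asymptotic rate. In the range $\kappa^\star\le\kappa<\rho^2$, which is empty for $n=2$, we have proved that uniform exponential decay fails. Whether an individual solution can converge subexponentially in that range remains open.

## References

[1] J. M. Ball and M. Slemrod. Feedback stabilization of distributed semilinear control systems. *Appl. Math. Optim.* 5, 1979.

[2] C. Bao, L. Chen, J. Li and Z. Shen. Accelerated gradient methods with gradient restart: global linear convergence. arXiv:2401.07672, 2024.

[3] J. V. Cavalcanti, L. Lessard and A. C. Wilson. Adaptive acceleration without strong convexity priors or restarts. arXiv:2506.13033, 2025.

[4] W. W. Clark. Vibration control with state-switched piezoelectric materials. *J. Intell. Mater. Syst. Struct.* 11, 2000.

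[5] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides.* Kluwer, 1988.

[6] K. H. Hoffmann, B. Andresen and P. Salamon. Optimal control of a collection of parametric oscillators. *Phys. Rev. E* 87, 062106, 2013.

[7] H. Knörrer. Geodesics on quadrics and a mechanical problem of C. Neumann. *J. Reine Angew. Math.* 334, 1982.

[8] W. Krichene, A. M. Bayen and P. L. Bartlett. Accelerated mirror descent in continuous and discrete time. *NIPS*, 2015.

[9] W. Krichene, A. M. Bayen and P. L. Bartlett. Adaptive averaging in accelerated descent dynamics. *NIPS*, 2016.

[10] I. Kuruzov, A. Vyguzov, I. Dorofeev and A. Gasnikov. Universal restart-free proximal acceleration with upper and lower curvature adaptation. arXiv:2611.41731, 2026.

[11] J. Moser. Geometry of quadrics and spectral theory. *The Chern Symposium 1979*, Springer, 1980.

[12] B. O'Donoghue and E. Candès. Adaptive restart for accelerated gradient schemes. *Found. Comput. Math.* 15, 2015.

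[13] B. Osting. Bragg structure and the first spectral gap. *Appl. Math. Lett.* 25, 2012.

[14] B. Osting and M. I. Weinstein. Long-lived scattering resonances and Bragg structures. arXiv:1301.3600, 2013.

[15] E. K. Ryu. Nesterov flow may travel infinitely long to converge to a minimizer. arXiv:2604.06651, 2026.

[16] W. Su, S. Boyd and E. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *J. Mach. Learn. Res.* 17, 2016.

# Supplementary material

## A Optimality of the exponent $\pi/2$

We add small resonant oscillations to a nearly circular geodesic, so that $|HX|^2$ resembles a square wave.

Fix $\delta>0$. The Fejér means of $\operatorname{sign}(\cos2s)$ are bounded by $1$, and their first Fourier coefficients tend to $4/\pi$. So there are a finite set $\mathcal J$ of odd integers $j\ge3$ and a function

$$g(s)=\cos2s+\sum_{j\in\mathcal J}c_j\cos2js\qquad\text{with}\quad\sup|g|\le\pi/4+\delta .$$

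Index the coordinates by $\{1,2\}\cup\mathcal J$. Take $\lambda_1=1$, $\lambda_2=1+\epsilon$, and $\lambda_j$ near $j^2$. Solve (5) with $b=A/B$, starting from $(X_1,P_1)=(1,0)$ and $(X_2,P_2)=(0,1)$. For $j\in\mathcal J$ write

$$(X_j,P_j)=\Big(\frac{\epsilon|c_j|}{j^2(j^2-1)}\Big)^{1/2}(\xi_j,p_j),$$

and start $(\xi_j,p_j)$ at $(1,0)$ if $c_j<0$, or at $(0,j)$ if $c_j>0$. By (6), $\sigma\equiv0$, so $X$ traces a geodesic.

In these variables the system is smooth in $\epsilon$ and $(\lambda_j)$, including at $\epsilon=0$. At $\epsilon=0$ we have $b\equiv1$, $X_1=\cos s$ and $X_2=\sin s$, and $\xi_j$ is harmonic with frequency $\sqrt{\lambda_j}$.

Let $S$ be the first zero of $X_1$, a smooth function of the parameters with values near $\pi/2$. Require $\xi_j(S)=0$ if $c_j<0$, and $p_j(S)=0$ if $c_j>0$. At $\epsilon=0$ these conditions read $\cos(\pi\sqrt{\lambda_j}/2)=0$, with invertible diagonal Jacobian at $\lambda_j=j^2$. The implicit function theorem gives solutions $\lambda_j=j^2+O(\epsilon)$.

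Every product $X_kP_k$ now vanishes at both $0$ and $S$; for $k=2$ this follows from $\sigma=0$. The equations are invariant under time reversal combined with $(X_k,P_k)\mapsto\pm(X_k,-P_k)$, with independent signs. Hence $A$ is even about both $0$ and $S$, and takes all its values on $[0,S]$. On that interval, since $2q=1+O(\epsilon)$ is constant,

$$A=2q+\sum_k\lambda_k(\lambda_k-1)X_k^2=A_0-\frac\epsilon2\,g(s)+O(\epsilon^2)$$

for a constant $A_0=1+O(\epsilon)$. Therefore

$$\ln\kappa^\star\le2\ln\frac{\max A}{\min A}\le\Big(\frac\pi2+2\delta\Big)\epsilon+O(\epsilon^2).$$

For small $\epsilon$ we have $\rho=1+\epsilon$. Since $\delta$ was arbitrary, this completes the proof of Theorem 2. ∎

The choice $g=\cos2s-\frac16\cos6s$ has $\sup|g|=\sqrt3/2$. So $\kappa^\star<\rho^2$ occurs already in dimension three.

## B Starting from rest

Ryu [15] modifies an objective away from its minimizer to give Nesterov's flow angular momentum. We use the same general idea to steer the greedy flow into a prescribed open set.

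**Lemma 5.** *Let $n=2$, $\psi=\frac12|x|^2$, and let $U$ be a nonempty bounded open set of states $(X,P)$. There are a smooth strongly convex $f$ with bounded Hessian, equal to $q$ near $0$, and a point $x_0$, such that for all large $t_0$, greedy solutions from rest at $x_0$ visit $U$ and afterwards remain in the interior of the region where $f=q$.*

*Proof.* Fix $R>\sup_UE$ and $\Lambda>\lambda_2$. Let $f_0$ be a regularized maximum of $q$ and $\frac\Lambda2|x|^2-C_0$, with $C_0$ large. Then $f_0$ is smooth, and its Hessian is bounded and at least $\lambda_1I$. It equals $q$ on $\{q\le R\}$, and equals $\frac\Lambda2|x|^2-C_0$ outside some set $\{f_0\le R_1\}$.

Consider the frictionless greedy system $X'=bP$, $P'=-\nabla f_0(X)$. Redefine $E=f_0+K$, $A=|\nabla f_0|^2$ and $B=P^T\nabla^2f_0\,P$. Then

$$E'=(1-1/\kappa)\min\big((f_0\circ X)',0\big). \tag{17}$$

Fact (a) still applies, so solutions are unique forward in time and depend continuously on their initial states. The set $\mathcal O$ of states whose solutions visit $U$ is therefore open.

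*Step 1: $E$ is unbounded on $\mathcal O$.* Suppose that $\bar E=\sup_{\mathcal O}E$ is finite. On the compact set $\{\sigma=0,\ \bar E/2\le E\le\bar E\}$, the quantity $\max(\kappa B-A,A-B)$ has a positive minimum. So there is $c>0$ such that, from each state of this set, one can go backward along a solution in at least one of two ways:

- with $b=\kappa$, raising $E$ by at least $c$;
- with $b=1$, keeping $E$ and lowering $f_0$ by at least $c$.

Take $0<\epsilon<\min(\bar E/2,(1-1/\kappa)c/2)$. Let $\mathcal O_\epsilon=\mathcal O\cap\{E>\bar E-\epsilon\}$ and $m=\inf_{\mathcal O_\epsilon}f_0$. The flows with $b\equiv1$ and $b\equiv\kappa$ are Hamiltonian, with compact energy sublevel sets. By Poincaré recurrence, the open set $\mathcal O_\epsilon\cap\{f_0<m+c/2\}$ contains a state that is backward recurrent for both flows.

Follow the greedy dynamics backward from this state. By recurrence, $f_0$ cannot be strictly monotone forever, so we reach $\sigma=0$. The new state lies in $\mathcal O_\epsilon$, and has $f_0<m+c$ by (17). The first option above now contradicts the definition of $\bar E$, and the second contradicts that of $m$.

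*Step 2: high-energy states of $\mathcal O$ are nearly radial.* Take states in $\mathcal O$ with energies $E_j\to\infty$ and angular momenta $M_j$. Fix a large $E_0$, and follow each solution until its energy is $E_0$. At that moment $|M|\le CE_0$.

The angular momentum changes only in $\{f_0\le R_1\}$, and at a bounded rate. Until the energy reaches $E_0$, each visit to $\{f_0\le R_1+1\}$ lasts $O(E_0^{-1/2})$, because there $|P|\ge\sqrt{E_0}$ and $P'$ is bounded. By (17), each visit that reaches $\{f_0\le R_1\}$, except possibly the first, costs at least $1-1/\kappa$ in energy. Hence

$$|M_j|\le CE_0+C(E_j+1)E_0^{-1/2},$$

with $C$ independent of $E_0$ and $j$. This gives $M_j=o(E_j)$.

*Step 3: straightening one descent.* Divide $(X,P)$ by $\sqrt{E_j}$, so that the objective becomes $f_j(x)=f_0(\sqrt{E_j}\,x)/E_j$. Along a subsequence, the solutions converge to a nonzero greedy solution of (5) with $H=\Lambda I$ and $M=0$. This limit moves on a line. It descends from a turning point to the origin, where its energy has been divided by $\kappa$. After a rotation and a further fixed rescaling, the turning point is $(1,0)$.

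Fix $\kappa^{-1/2}<r_1<r_2<1$. For large $j$, the solution crosses the strip $r_1\le x_1\le r_2$ with $b=\kappa$, in the region where $f_j$ is an isotropic quadratic. It does so along a graph $x_2=g_j(x_1)$, where $g_j\to0$ with all derivatives. Afterwards it stays in $x_1<r_1$. This follows from uniform convergence until the limit passes the origin, and from the energy bound thereafter.

Let $\chi$ be a smooth cutoff, equal to $1$ near $(-\infty,r_1]$ and to $0$ near $[r_2,\infty)$. Replace the arc by the curve $x_2=\chi g_j(x_1)$, continued along the axis. Traverse it with $P=X'/\kappa$ and with the original constant value of $f_j+\kappa K$. This motion starts from rest near $(1,0)$, then has $\sigma<0$, and joins the original solution.

By conservation of $f_j+\kappa K$, the residual force $P'+\nabla f_j(X)$ is normal to the curve. Write it as $-N_j(x_1)\nabla(x_2-\chi g_j(x_1))$. The function $N_j$ is supported in $(r_1,r_2)$ and tends to $0$ with all derivatives. Add to $f_j$ the function

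$$N_j(x_1)\,\big(x_2-\chi g_j(x_1)\big)\,\tilde\chi(x_2),$$

where $\tilde\chi$ is a compactly supported cutoff equal to $1$ near $0$. This supplies exactly the residual force. It preserves strong convexity for large $j$, and it does not affect the rest of the trajectory. Undoing the scaling gives $f$ and $x_0$ whose frictionless solution from rest visits $U$.

As $t_0\to\infty$, the friction in (4) tends to zero uniformly. By compactness and forward uniqueness, the solutions of (1) from rest at $x_0$ also visit $U$ for all large $t_0$. From then on $f(X)\le E_r<R$. Since $f$ is convex and equals $q$ on $\{q\le R\}$, they stay in $\{q<R\}$. ∎
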